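\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\cav}{cav}

\begin{document}

\title{The Limits of Sequential Persuasion\\ under Conservative Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender discloses information over time about a fixed finite state space. After each signal the receiver averages his previous belief with its Bayesian update, using weights that the sender knows. We ask which beliefs she can induce, up to approximation. As a constant weight on the update tends to zero, she can induce exactly the beliefs that do not lower the probability of the true state. When the weight varies but is set before each signal, one inequality per state replaces Bayes plausibility: the expected ratio of the prior to the posterior probability of the true state is at most one. This is necessary for every such receiver, and sufficient if his weights are dense in $(0,1)$. Under mild regularity of payoffs, these characterizations give explicit formulas for the sender's value with any number of states. When the weight is a continuous function of the signal's likelihood ratios, there is generically no restriction at all.

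\vspace{4mm}
\noindent Keywords: Bayesian persuasion, conservative updating, sequential persuasion, Bayes plausibility.
\end{abstract}

\newpage

\section{Introduction}\label{sec-intro}

In the model of \citet{KG}, one condition describes everything a sender can do to a receiver's beliefs: the posteriors must average to the prior. The concavification formula for the sender's value follows from it. \citet{dCZ} extend the method to receivers who distort Bayesian posteriors, provided that a single signal is sent. \citet{AD} observe that it breaks down when signals arrive one after another, because the sender's belief no longer determines the receiver's. They prove that sequential disclosure helps the sender in several classic environments. They leave open how much it helps, and what takes the place of Bayes plausibility.

This paper studies these questions for the leading bias in their analysis, conservatism. After each signal the receiver moves only part of the way to the Bayesian posterior:
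$$\text{new belief}=(1-\lambda)\times\text{old belief}+\lambda\times\text{Bayesian update}.$$
The sender knows the receiver's rule, may run any finite number of experiments, and cannot misreport them. The state space is an arbitrary finite set, which we hold fixed. We say that state-contingent distributions of beliefs are attainable if she can approximate them arbitrarily well. What is attainable turns out to depend sharply on how the weight $\lambda$ is determined.

Proposition \ref{prop-constant} concerns a constant weight. As $\lambda\to0$ a single signal has almost no effect, so one might expect the receiver to become immune to persuasion. In fact he retains only one protection: the probability he assigns to the true state cannot fall below its prior. In the limit the sender can induce, separately in each state, any belief that respects this floor. Her problem therefore splits into one elementary maximization per state. With two states the floor is a strong protection, but with three it need not be. In Example \ref{ex-judge} a prosecutor convinces a Bayesian judge with probability $1/2$. Against a judge with $\lambda=0.1$ she never succeeds with one signal, and she succeeds with probability above $0.93$ with many.

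Proposition \ref{prop-predictable} gives the counterpart of Bayes plausibility. Suppose that the weight can change over time but is set before the current signal is seen. Write $\mu_0$ for the prior and $\nu$ for the receiver's final belief. Then every strategy satisfies
\begin{equation}\label{eqn-intro}
\EE\left[\left.\frac{\mu_0(\omega)}{\nu(\omega)}\,\right|\,\omega\right]\le1\qquad\text{for every state }\omega.
\end{equation}
We show that this is the only restriction common to such receivers. Indeed, everything satisfying (\ref{eqn-intro}) is attainable against any single receiver whose sequence of weights is dense in $(0,1)$. Concavification then applies again, in a simpler form than in the Bayesian case: the sender's value is a sum of one-dimensional concavifications. The value formulas in both propositions hold for continuous payoffs and for finite action sets, under mild conditions stated below. They give closed forms for the two-action, linear, and Crawford--Sobel environments of \citet{AD}.

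Proposition \ref{prop-signal} lets the weight depend continuously on the likelihood ratios of the current signal. We give an explicit condition under which \emph{every} profile of state-contingent beliefs is attainable, even with two states. The condition holds for an open and dense set of weight functions. It also holds for every non-constant weight function that treats the states symmetrically, once it is scaled down enough. These rules have all the properties that \citet{AD} impose on a bias. Thus the bound on persuasion that they derive for a constant weight is exceptional within this family.

The first two results rest on one construction. The sender begins by revealing the state. She now knows it, while a receiver with a small weight has hardly moved. She then draws a line from his belief to her target, and runs experiments that keep his belief on this line. He regards a step in either direction as equally likely. In truth, the step that raises the probability of the actual state is more likely, and over many small steps this tilt decides where he ends up. With three or more states the line can be almost parallel to the level sets of that probability. His tendency to approach the truth then carries him far in a direction of the sender's choosing.

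We do not determine the exact value for a fixed constant weight. For that case we obtain upper bounds and the limit as the weight vanishes.

\subsection{Related literature}

The model is that of \citet{AD}. \citet{Kob} and \citet{YY} show, under different assumptions, that the timing of information is irrelevant in all persuasion problems exactly when updating is divisible in the sense of \citet{Cripps}. Those results identify when sequential persuasion matters. Ours describe what it achieves for a family of rules where it does. \citet{Pan} study a sender who learns a conservative receiver's weight from repeated one-shot interactions. \citet{LMR} obtain full manipulation of a receiver who neglects correlation, whereas our signals are independent given the state and the public history. After the first signal our sender and receiver disagree, and she exploits the disagreement, as a sender does in the static model of \citet{AC}.

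Conservative updating has axiomatic foundations in \citet{Epstein} and \citet{Kovach}. \citet{ENS} study it with i.i.d.\ signals. They show that forecasts are eventually correct when weights are set before each signal, and that learning can fail when they are not. We take the distinction between these two cases from them. Proposition \ref{prop-signal} shows that, when signals are designed, the failure is generic and leaves the receiver with no protection.

The necessity of (\ref{eqn-intro}) is an easy combination of known ideas. For a Bayesian it says that the prior-to-posterior ratio is an e-variable \citep{Grunwald}; see also \citet{FK}. Its extension to conservative updating uses the concavity argument found in \citet{ENS} and \citet{OLL}. Our contribution lies in the converse statements. They are in the spirit of \citet{SY}, who ask which observed beliefs are consistent with Bayes rule.

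\section{The model}\label{sec-model}

\subsection{Environment}

The set of states $\Omega$ is finite, with $n\ge2$ elements. We write $\Delta(\Omega)$ for the set of beliefs, $\Delta^o(\Omega)$ for the interior (full-support) ones, and $\delta_\omega$ for certainty of $\omega$. A sender S and a receiver R share a prior $\mu_0\in\Delta^o(\Omega)$. When persuasion ends, R chooses an action $a\in A$. Payoffs are $u(\omega,a)$ for R and $v(\omega,a)$ for S. At belief $\nu$, R chooses an optimal action $\hat a(\nu)$.

Our statements about beliefs need no assumptions on payoffs. For statements about values we use the following class.

\begin{definition}\label{def-regular}
An environment is \textbf{continuous} if R has a unique optimal action at every belief and $v(\omega,\hat a(\nu))$ is continuous in $\nu$. It is \textbf{finite} if $A$ is finite and every action is R's unique optimum at some belief. It is \textbf{regular} if it is continuous or finite.
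\end{definition}

In a regular environment define, for $p\in[0,1]$,
\begin{equation}\label{eqn-vbar}
\bar v_\omega(p)=\max\{v(\omega,a):~a\text{ is optimal for R at some }\nu\text{ with }\nu(\omega)\ge p\}.
\end{equation}
This is the most S can get in state $\omega$ if R must assign that state probability at least $p$. The function $\bar v_\omega$ is non-increasing. It is continuous in a continuous environment and is a step function in a finite one. We call $\sum_\omega\mu_0(\omega)\bar v_\omega(0)$ the \emph{first-best} payoff.

\subsection{Conservative updating}

An experiment $\sigma$ specifies a distribution $\sigma(\cdot|\omega)$ on a finite set of signals for each state. A \emph{strategy} specifies, after each history of signals, either an experiment or a decision to stop. It must stop within a bounded number of periods. Experiments and signals are public, and S has no other information about the state.

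Let $\nu_0=\mu_0$. If experiment $\sigma_t$ produces signal $x_t$ in period $t$, then R's belief becomes
\begin{equation}\label{eqn-update}
\nu_t=(1-\lambda_t)\nu_{t-1}+\lambda_tB_t,\qquad
B_t(\omega)=\frac{\nu_{t-1}(\omega)\sigma_t(x_t|\omega)}{\sum_{\omega'}\nu_{t-1}(\omega')\sigma_t(x_t|\omega')},
\end{equation}
where $\lambda_t\in(0,1)$ is the \emph{weight}. Beliefs always remain interior, and an uninformative experiment leaves them unchanged. The conservative Bayesian of \citet{AD} with parameter $\alpha$ has the constant weight $\lambda=1-\alpha$.

\begin{definition}
The weights are \textbf{predictable} if $\lambda_t$ is a function of $t$ and of the experiments and signals of earlier periods.
\end{definition}

Constant weights are predictable, and so are weights that depend on calendar time or on the current belief $\nu_{t-1}$. Throughout, S knows the rule that determines the weights.

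\subsection{Outcomes and values}

An \emph{outcome} is a profile $\pi=(\pi_\omega)_{\omega\in\Omega}$ of Borel probability measures on $\Delta(\Omega)$. A strategy \emph{induces} the outcome in which $\pi_\omega$ is the distribution of R's final belief $\nu_T$ in state $\omega$. Limits of outcomes are taken in the weak topology, under which the set of outcomes is compact and metrizable. An outcome is \emph{attainable} against a given receiver if it is a limit of outcomes induced against him. The \emph{value} for S is the supremum of her expected payoff over all strategies.

All our upper bounds come from the following lemma. We write $\EE_\omega$ and $\Pr_\omega$ for expectation and probability conditional on the state.

\begin{lemma}\label{lemma-bound}
Suppose that the weights are predictable and never exceed $\lambda\in(0,1]$. Then for every strategy and every state $\omega$,
$$\EE_\omega\left[\left(\frac{\mu_0(\omega)}{\nu_T(\omega)}\right)^{1/\lambda}\right]\le1.$$
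\end{lemma}

\section{Constant weights}\label{sec-constant}

When $\lambda$ is small, Lemma \ref{lemma-bound} makes it very unlikely that the probability of the true state falls noticeably. The lemma is silent on how R divides the remaining probability. The next example shows why this matters.

\begin{example}\label{ex-judge}
A judge convicts if he assigns probability at least $1/2$ to guilt, and a prosecutor wants a conviction. The prior probability of guilt is $1/4$. Against a Bayesian judge the value is $1/2$. Suppose instead that $\lambda=0.1$. One signal cannot raise the probability of guilt above $0.325$, so it never produces a conviction. If guilt and innocence are the only two states, many signals do not help much either. By Lemma \ref{lemma-bound} an innocent defendant is convicted with probability at most $(2/3)^{10}$, so the value is below $0.27$.

Now suppose that there are two equally likely ways to be innocent, so that the states $(I_1,I_2,G)$ have prior $(3/8,3/8,1/4)$. The Bayesian value and the one-shot value are unchanged. Let S reveal the state. If it is $G$, she repeats the revelation until R convicts. If it is $I_1$, then R's belief is $(35,27,18)/80$. This belief lies on the segment from $(17/44,27/44,0)$ to $(1/2,0,1/2)$. Along the segment, the probability $p$ of the true state and the probability of guilt rise together.

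S now uses binary experiments whose Bayesian posteriors lie on the segment, symmetrically around R's current belief. If these change $p$ by $\pm10h$, then R's belief changes it by $\pm h$. In state $I_1$ the upward step has probability $(1+10h/p)/2$. The ratio of downward to upward probabilities is $1-20h/p+O(h^2)$, so as $h\to0$ the walk has scale function $p^{-19}$. By the gambler's ruin formula, the probability of reaching the upper end first tends to\footnote{To keep the Bayesian posteriors in the simplex, first replace the two endpoints by nearby interior beliefs, with guilt above $1/2$ at the upper one.}
$$\frac{(17/44)^{-19}-(7/16)^{-19}}{(17/44)^{-19}-(1/2)^{-19}}>0.91.$$
State $I_2$ is symmetric. Hence the value exceeds $0.93$. \hfill\qed
\end{example}

The construction in the example works for every target that raises the probability of the true state.

\begin{definition}
An outcome $\pi$ \textbf{respects the floor} if $\pi_\omega(\{\nu:\nu(\omega)\ge\mu_0(\omega)\})=1$ for every $\omega$.
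\end{definition}

\begin{proposition}\label{prop-constant}
Consider receivers with a constant weight $\lambda$, and let $V_\lambda$ be the value for S.

(i) Every limit point of induced outcomes as $\lambda\to0$ respects the floor. Conversely, every outcome that respects the floor is the limit, as $\lambda\to0$, of outcomes $\pi^\lambda$ induced against the receiver with weight $\lambda$.

(ii) Suppose that the environment is regular and that each $\bar v_\omega$ is continuous at $\mu_0(\omega)$. Then
\begin{equation}\label{eqn-V0}
\lim_{\lambda\to0}V_\lambda=V^0:=\sum_\omega\mu_0(\omega)\,\bar v_\omega(\mu_0(\omega)).
\end{equation}

(iii) If in addition the environment is finite, there are constants $c,C>0$ such that $|V_\lambda-V^0|\le Ce^{-c/\lambda}$. Moreover, S obtains at least $V^0-Ce^{-c/\lambda}$ within $C/\lambda$ periods.
\end{proposition}

The continuity assumption in (ii) always holds in a continuous environment. In a finite one it excludes finitely many values of each $\mu_0(\omega)$. The number of periods in (iii) has the smallest possible order whenever R's belief must move a fixed distance, since one signal changes each probability by at most $\lambda$.

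Formula (\ref{eqn-V0}) involves no trade-off across states. In Bayesian persuasion, inducing a favorable belief in a bad state uses up probability from the good states. Here S treats each state separately. In Example \ref{ex-judge} with three states, conviction is compatible with the floor in every state, so $V^0=1$. With two states it is incompatible with the floor in the innocent state, so $V^0=1/4$. The same bias protects the judge completely in one case and not at all in the other.

\section{Predictable weights}\label{sec-predictable}

We now ask what is implied by conservatism itself, when its strength may vary over time. Attention may fluctuate, for instance, and S may time her disclosures accordingly.

\begin{definition}
An outcome $\pi$ is \textbf{conservatively plausible} if
\begin{equation}\label{eqn-plausible}
\int\frac{\mu_0(\omega)}{\nu(\omega)}\,d\pi_\omega(\nu)\le1\qquad\text{for every }\omega.
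\end{equation}
\end{definition}

Every outcome that respects the floor satisfies (\ref{eqn-plausible}). So does every outcome of Bayesian persuasion. Condition (\ref{eqn-plausible}) is much weaker than Bayes plausibility, because it places no joint restriction on different $\pi_\omega$, and it constrains $\pi_\omega$ only through the coordinate $\nu(\omega)$.

For a bounded function $g$ on $[0,1]$, let $\cav g(p)$ be the supremum of the expectation of $g$ over finite-support distributions with mean $p$. Set $g_\omega(p)=p\,\bar v_\omega(p)$.

\begin{proposition}\label{prop-predictable}
(i) If the weights are predictable, every attainable outcome is conservatively plausible.

(ii) If the weights form a fixed sequence that is dense in $(0,1)$, the attainable outcomes are exactly the conservatively plausible ones.

(iii) Every conservatively plausible outcome is also a limit of outcomes induced against receivers whose weight is a smooth function of their current belief. Here the function may change along the sequence.

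(iv) In a regular environment, the value against the receiver in (ii) is
\begin{equation}\label{eqn-Vstar}
V^*:=\sum_\omega\cav g_\omega\,(\mu_0(\omega)).
\end{equation}
This is also the supremum of the values against the receivers in (iii), and against all receivers with predictable weights.
\end{proposition}

Almost every sequence of independent draws from a full-support distribution on $(0,1)$ satisfies the assumption in (ii). Part (iii) shows that the characterization does not depend on letting the rule vary with time. The receivers there are described by a single bias function, as in \citet{AD}, and their updating is Bayes plausible in every period.

The strategy behind (ii) has three stages. S reveals the state when R is inattentive. When he is attentive, she runs one experiment that spreads the probability he assigns to the true state. She then uses inattentive periods to arrange the other probabilities as she likes.

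It is useful to compare the three values. With a Bayesian receiver, S concavifies the sum $\sum_\omega\nu(\omega)v(\omega,\hat a(\nu))$ over the whole simplex. In (\ref{eqn-Vstar}) she maximizes each term over the other coordinates, concavifies it on an interval, and only then takes the sum. Formula (\ref{eqn-V0}) is the same without the concavification: $V^0=\sum_\omega g_\omega(\mu_0(\omega))$.

The formulas are easy to evaluate in the environments studied by \citet{AD}. We write $y^+=\max\{y,0\}$.

\begin{corollary}\label{coro-classic}
(i) \emph{Two actions.} Let $A=\{a,a'\}$, with payoffs $1$ and $0$ for S in every state. Suppose that $y(\omega)=u(\omega,a)-u(\omega,a')$ takes both signs, and let $\bar y$ be its maximum. Set
$$q_\omega=\frac{(1-\mu_0(\omega))\,\bar y}{\mu_0(\omega)\,|y(\omega)|}\quad\text{if }y(\omega)<0,\qquad q_\omega=\infty\quad\text{otherwise}.$$
Then $V^*=\sum_\omega\mu_0(\omega)\min\{1,q_\omega\}$. If no $q_\omega$ equals $1$, then $V_\lambda$ converges to $\mu_0(\{\omega:q_\omega>1\})$.

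(ii) \emph{Linear preferences.} Let $\Omega\subseteq\RR^k$, let R's unique optimal action be the mean of his belief, and let $v(\omega,a)=\beta\cdot a$. With $\bar b=\max_\omega\beta\cdot\omega$,
$$\lim_{\lambda\to0}V_\lambda=\sup_\lambda V_\lambda=V^*=\bar b-\sum_\omega\mu_0(\omega)^2\,(\bar b-\beta\cdot\omega).$$

(iii) \emph{Crawford--Sobel preferences.} Let $\Omega\subseteq\RR=A$, $u=-(a-\omega)^2$ and $v=-(a-\omega-b)^2$ with $b\ge0$. With $\bar\omega=\max\Omega$,
$$\lim_{\lambda\to0}V_\lambda=\sup_\lambda V_\lambda=V^*=-\sum_\omega\mu_0(\omega)\Big[\big(b-(1-\mu_0(\omega))(\bar\omega-\omega)\big)^+\Big]^2.$$
\end{corollary}

In the last two classes, then, S does best against the most conservative receivers, who are almost unmoved by one-shot persuasion. For their linear example with two equally likely states, \citet{AD} bound the value by $3/4$. Part (ii) shows that this is exactly the supremum over $\lambda$. For their Prosecutor--Judge example with $\lambda=1/2$ they give the bound $5/8$. Part (i) lowers it to the Bayesian value $1/2$, for all predictable weights.

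\section{Signal-dependent weights}\label{sec-signal}

Lemma \ref{lemma-bound} requires the weight to be fixed before the signal is seen. There is evidence that the response to a signal, relative to the Bayesian benchmark, falls with the signal's strength \citep{ALT}. We therefore let the weight depend on the normalized likelihood vector
$$\ell_x=\frac{\sigma(x|\cdot)}{\sum_\omega\sigma(x|\omega)}\in\Delta(\Omega).$$
A \emph{weight function} is a continuous map $\lambda:\Delta(\Omega)\to(0,1)$, and R uses $\lambda_t=\lambda(\ell_{x_t})$ in (\ref{eqn-update}). It is \emph{symmetric} if it is unchanged by permutations of the states.

Since $\ell_{x_t}$ is proportional to $B_t/\nu_{t-1}$, these rules belong to the generalized conservative family of \citet{AD}. In their terminology, the rules are interior, weakly Bayes plausible and balanced. They also satisfy eventual learning, because the weight is bounded away from zero.

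\begin{definition}\label{def-unstable}
A weight function is \textbf{unstable} if for each $\omega$ there is an experiment $\sigma$, all of whose probabilities are positive, such that
\begin{equation}\label{eqn-unstable}
\sum_x\sigma(x|\omega)\log\left(1-\lambda(\ell_x)+\lambda(\ell_x)\frac{\sigma(x|\omega')}{\sigma(x|\omega)}\right)>0\qquad\text{for every }\omega'\ne\omega.
\end{equation}
\end{definition}

When R is nearly certain of the true state $\omega$, the left side of (\ref{eqn-unstable}) is the expected growth rate of the probability he assigns to $\omega'$. Instability thus means that some experiment makes all of his remaining doubts grow. By Jensen's inequality a constant weight is never unstable.

\begin{example}\label{ex-signal}
There are two states. Let the weight be $1/2$ for uninformative signals, $1/3$ for conclusive ones, and any continuous function in between. Consider a binary experiment in which one signal has probability $\epsilon$ in state $\omega$ and $\epsilon^2$ in the other state. As $\epsilon\to0$ this signal becomes conclusive, and the other becomes uninformative. The left side of (\ref{eqn-unstable}) is
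$$\epsilon\left(\log\tfrac23+\tfrac12+o(1)\right),$$
which is positive for small $\epsilon$. So the weight function is unstable. By the next proposition, the prosecutor in the two-state version of Example \ref{ex-judge} can obtain a conviction with probability arbitrarily close to one. If the weight were constant, at $1/2$ or $1/3$ or any other level, her value would be at most $1/2$. \hfill\qed
\end{example}

\begin{proposition}\label{prop-signal}
(i) If the weight function is unstable, then every outcome is attainable from every interior prior. In particular, the value for S is the first-best payoff in every regular environment.

(ii) The unstable weight functions form an open and dense subset of all weight functions in the supremum norm.

(iii) If $w$ is a symmetric weight function that is not constant, then $\epsilon w$ is unstable for all sufficiently small $\epsilon>0$.
\end{proposition}

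Part (i) involves no limit in the size of the bias, and the threshold in (iii) does not depend on the prior or on payoffs. Together with Proposition \ref{prop-predictable}(i), part (iii) singles out the constant weight. Among symmetric weight functions, it is the only one that restricts S at every scale.

The idea is that S can always try again. Because R's belief stays interior, she can convince him of a false state with positive probability, as \citet{AD} show. Against predictable weights, failed attempts tend to leave him more certain of the truth, which makes later attempts harder. Instability lets her restore his doubts after each failure.

\section{Discussion}\label{sec-discussion}

\subsection{The receiver's welfare}

With a single signal, a receiver who underreacts cannot be made worse off than he would be without information \citep{vBW}. Proposition \ref{prop-constant} suggests that this guarantee rarely survives sequential disclosure. Let $s_\omega(\nu)=u(\omega,\hat a(\nu))$. Call R's decision problem \emph{safe} if, for every interior prior, every constant weight and every strategy, his expected payoff is at least his payoff without information. Only interior beliefs matter for this definition.

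\begin{corollary}\label{coro-welfare}
Suppose that $n\ge3$ and that each $s_\omega$ is differentiable on $\Delta^o(\Omega)$. The decision problem is safe if and only if $s_\omega(\nu)=c\log\nu(\omega)+k_\omega$ on $\Delta^o(\Omega)$, for some constants $c\ge0$ and $(k_\omega)$.
\end{corollary}

Conservatism protects the probability of the true state and nothing else, so it protects R only if his payoff depends on nothing else. The last step of the proof is the classical characterization of the logarithmic score by this property \citep{SAM,Bernardo}.

\subsection{What remains open}

For a fixed constant weight, Lemma \ref{lemma-bound} and Proposition \ref{prop-predictable} give upper bounds on the value, and Proposition \ref{prop-constant} gives an approximation when the weight is small. We have no exact formula for that case. The converse parts of Proposition \ref{prop-predictable} use weights close to both $0$ and $1$, and need not hold on a narrower range. We do not claim that instability is necessary for full manipulation, and we give no bound on the duration of the strategies in Proposition \ref{prop-signal}. Finally, all the constructions assume that S can compute R's current belief.

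\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lemma-bound}}

\smallskip

Fix $\omega$ and let
$$r_t=\frac{B_t(\omega)}{\nu_{t-1}(\omega)}=\frac{\sigma_t(x_t|\omega)}{\sum_{\omega'}\nu_{t-1}(\omega')\sigma_t(x_t|\omega')}.$$
In state $\omega$ this is positive with probability one. Let $h$ be a history after which S runs an experiment in period $t$. Then $\EE_\omega[1/r_t\mid h]$ is the probability that R assigns to the signals that are possible in state $\omega$, so it is at most $1$. By the inequality of arithmetic and geometric means,
$$\frac{\nu_t(\omega)}{\nu_{t-1}(\omega)}=1-\lambda_t+\lambda_tr_t\ge r_t^{\lambda_t}.$$
The number $\lambda_t/\lambda\in(0,1]$ is determined by $h$. Jensen's inequality therefore gives
$$\EE_\omega\left[\left.\left(\frac{\nu_{t-1}(\omega)}{\nu_t(\omega)}\right)^{1/\lambda}\right|h\right]\le\EE_\omega\left[\left.(1/r_t)^{\lambda_t/\lambda}\,\right|h\right]\le1.$$
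So $\nu_t(\omega)^{-1/\lambda}$ is a supermartingale in state $\omega$. The lemma follows because the stopping time is bounded. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-constant}}

\smallskip

The construction is contained in the following lemma. It allows the weights to vary a little, which we need later. Distances between beliefs are in the maximum norm.

\begin{lemma}\label{lemma-line}
Fix a state $\omega$ and beliefs $\rho,\rho^*\in\Delta^o(\Omega)$ with $\rho^*(\omega)>\rho(\omega)$. There are $\eta\in(0,1)$ and a neighborhood $U$ of $\rho$ with the following property. Let $\lambda\in(0,1)$, let R's current belief be in $U$, and suppose that from now on his weights are predictable and lie in $[\lambda/2,\lambda]$. Then S has a strategy of at most $N=\lceil8/(\eta^3\lambda)\rceil$ periods such that

(a) every coordinate of R's belief remains at least $\eta$; and

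(b) in state $\omega$, his final belief is within $\lambda$ of $\rho^*$ with probability at least $1-e^{-\eta^2/(2\lambda)}$.
\end{lemma}

\begin{proof}
For a starting belief $\nu$, write $d=\rho^*-\nu$ and $\nu^z=\nu+zd$. By continuity we can choose $\eta$ and $U$ so that for all $\nu\in U$ we have $d(\omega)\ge\eta$, and every coordinate of $\nu^z$ is at least $\eta$ for all $z\in[-2\eta,1+2\eta]$.

When R's belief is $\nu^z$ with $z\in(-\eta,1)$, S runs the experiment with signals $\xi\in\{+1,-1\}$ and
$$\sigma(\xi|\omega')=\frac{\nu^{z+\xi\eta}(\omega')}{2\nu^z(\omega')},\qquad\omega'\in\Omega.$$
These numbers are positive and sum to one in each state. The Bayesian posterior after $\xi$ is $\nu^{z+\xi\eta}$, so R's belief stays on the line and $z$ changes by $\xi\eta\lambda_t$. Starting from $z_0=0$, S continues until $z_t\notin(-\eta,1)$ or $t=N$. This gives (a).

In state $\omega$ the conditional mean of $\xi$ is $\eta\,d(\omega)/\nu^z(\omega)\ge\eta^2$. Hence the increment $z_t-z_{t-1}$ has conditional mean at least $\eta^3\lambda/2$, and it lies in $[-\eta\lambda,\eta\lambda]$. Put $\gamma=\eta/(2\lambda)$. By Hoeffding's lemma,
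$$\EE_\omega\left[e^{-\gamma(z_t-z_{t-1})}\mid h\right]\le\exp\left(-\frac{\gamma\eta^3\lambda}{2}+\frac{\gamma^2\eta^2\lambda^2}{2}\right)=e^{-\eta^4/8}.$$
Thus $M_t=\exp(-\gamma z_t+t\eta^4/8)$, stopped at the terminal period $T$, is a supermartingale with $M_0=1$.

Suppose that $z_T<1$. If $z_T\le-\eta$, then $M_T\ge e^{\gamma\eta}$. Otherwise $T=N$, and since $N\eta^4/8\ge2\gamma$ we get $M_T\ge e^\gamma\ge e^{\gamma\eta}$. By Markov's inequality, $\Pr_\omega(z_T<1)\le e^{-\gamma\eta}=e^{-\eta^2/(2\lambda)}$. On the complementary event $z_T\in[1,1+\eta\lambda)$, so the final belief is within $\lambda$ of $\nu^1=\rho^*$.
\end{proof}

We turn to the proposition.

\medskip

\noindent(i) For $0<\delta<\mu_0(\omega)$, Lemma \ref{lemma-bound} and Markov's inequality show that every strategy satisfies
\begin{equation}\label{eqn-tail}
{\Pr}_\omega\big(\nu_T(\omega)\le\mu_0(\omega)-\delta\big)\le\left(1-\frac{\delta}{\mu_0(\omega)}\right)^{1/\lambda}\le e^{-\delta/\lambda}.
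\end{equation}
So any limit point $\pi$ gives $\pi_\omega$-probability zero to the open set $\{\nu:\nu(\omega)<\mu_0(\omega)-\delta\}$. Since $\delta$ is arbitrary, $\pi$ respects the floor.

For the converse, suppose first that each $\pi_\omega$ is supported on finitely many interior beliefs with $\nu(\omega)>\mu_0(\omega)$. In the first period S uses the experiment that, in state $\omega$, draws a target $\rho^*$ from $\pi_\omega$ and sends the signal $(\omega,\rho^*)$. R's belief becomes $(1-\lambda)\mu_0+\lambda\delta_\omega$, which tends to $\mu_0$ as $\lambda\to0$. For small $\lambda$, S can therefore continue with the strategy of Lemma \ref{lemma-line} for $\omega$, $\rho=\mu_0$ and $\rho^*$. The induced outcomes converge to $\pi$.

Outcomes of this kind are dense among those that respect the floor. Hence the distance from any outcome that respects the floor to the set of induced outcomes tends to zero.

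\medskip

\noindent(ii) and (iii) In a continuous environment the payoff of S is a continuous function of the outcome. Its maximum over outcomes that respect the floor is $V^0$. Part (i) and compactness give $V_\lambda\to V^0$.

Now let the environment be finite. We will use the following observation.
\begin{itemize}
\item[($*$)] If $a$ is optimal for R at $\nu$, then $a$ is his unique optimum at interior beliefs arbitrarily close to $\nu$.
\end{itemize}
To see this, note that $a$ is the unique optimum on a non-empty open set, and hence at some interior belief $\nu^a$. It is then the unique optimum at $(1-\epsilon)\nu+\epsilon\nu^a$ for every $\epsilon\in(0,1]$.

Choose a small $\delta>0$ such that each $\bar v_\omega$ is constant on $[\mu_0(\omega)-\delta,\mu_0(\omega)+\delta]$. In state $\omega$, the payoff of S can exceed $\bar v_\omega(\mu_0(\omega))$ only on the event in (\ref{eqn-tail}). Payoffs are bounded, so $V_\lambda\le V^0+Ce^{-\delta/\lambda}$.

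For the lower bound, take an action $a_\omega$ that attains $\bar v_\omega(\mu_0(\omega)+\delta)$. By ($*$), it is the unique optimum in a neighborhood of some interior belief $\rho^*$ with $\rho^*(\omega)>\mu_0(\omega)$. Use the strategy from part (i) with this target in state $\omega$. By Lemma \ref{lemma-line}, for small $\lambda$ it lasts at most $C/\lambda$ periods and induces $a_\omega$ in state $\omega$ with probability at least $1-e^{-c/\lambda}$. Enlarging $C$ covers the remaining values of $\lambda$. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-predictable}}

\smallskip

\noindent(i) Induced outcomes satisfy (\ref{eqn-plausible}) by Lemma \ref{lemma-bound} with $\lambda=1$. The integrand is non-negative and lower semicontinuous (with value $\infty$ when $\nu(\omega)=0$), so the inequality is preserved by weak limits.

\medskip

\noindent(ii) Call an outcome \emph{strict} if each $\pi_\omega$ is supported on finitely many interior beliefs and satisfies (\ref{eqn-plausible}) strictly. We first check that strict outcomes are dense among the conservatively plausible ones. Replace $\pi_\omega$ by its image under $\nu\mapsto(1-\epsilon)\nu+\epsilon\delta_\omega$. This strictly lowers the integral in (\ref{eqn-plausible}), unless $\pi_\omega$ is concentrated on $\delta_\omega$, in which case the integral is $\mu_0(\omega)<1$. The image is supported on the compact set $\{\nu:\nu(\omega)\ge\epsilon\}$, where the integrand is continuous. It can therefore be approximated by finite-support measures on the interior beliefs of that set, with the inequality remaining strict.

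It suffices, then, to attain a strict outcome $\pi$. Fix $\omega$ and suppose that $\pi_\omega$ gives probability $P_j>0$ to the belief $\rho_j^*$, for $j=1,\dots,J$. Define
$$o_j=\frac1{\rho^*_j(\omega)}-1,\qquad\bar o=\sum_jP_jo_j,\qquad o_0=\frac1{\mu_0(\omega)}-1.$$
All these numbers are positive, and strictness means that $\bar o<o_0$. Let $\sigma^\omega$ be the experiment that sends signal $j$ with probability $P_j$ in state $\omega$, and with probability $P_jo_j/\bar o$ in every other state. Let $\rho_j$ be the Bayesian posterior after $j$ from the prior $\mu_0$. It is interior, and its odds against $\omega$ are $o_0o_j/\bar o>o_j$. Hence
\begin{equation}\label{eqn-below}
\rho_j(\omega)<\rho_j^*(\omega).
\end{equation}

Fix a small $\lambda$. By density, every open subinterval of $(0,1)$ contains the weights of infinitely many periods. S proceeds as follows, and uses uninformative experiments in all other periods.
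\begin{enumerate}
\item In a period with weight at most $\lambda$, she reveals the state $\omega$.
\item In a later period with weight at least $1-\lambda$, she runs $\sigma^\omega$ and obtains a signal $j$.
\item In later periods with weights in $[\lambda/2,\lambda]$, she follows Lemma \ref{lemma-line} for $\omega$, $\rho=\rho_j$ and $\rho^*=\rho_j^*$.
\end{enumerate}
As $\lambda\to0$, R's belief after the first stage tends to $\mu_0$, and so his belief after the second tends to $\rho_j$. By (\ref{eqn-below}) the lemma applies for small $\lambda$. The number of informative experiments is bounded and the sequence of weights is fixed, so the strategy stops within a bounded number of periods. In state $\omega$ the signal $j$ has probability $P_j$, and given $j$ the final belief converges in probability to $\rho^*_j$. So the induced outcomes converge to $\pi$. The other inclusion is part (i).

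\medskip

\noindent(iii) Let $\pi$ be strict. Consider an auxiliary receiver with weight $1-\lambda$ in period $2$ and weight $\lambda$ in all other periods. The three stages above can be run against him without waiting, and the induced outcomes converge to $\pi$ as $\lambda\to0$. His belief at the start of period $2$ lies in the finite set
$$F=\{(1-\lambda)\mu_0+\lambda\delta_\omega:~\omega\in\Omega\},$$
which does not contain $\mu_0$.

We perturb the strategy so that no later belief lies in $F$. From period $2$ on, all experiments have positive probabilities. We may assume that each has at least two signals, by splitting a signal if necessary. Given the current belief, a signal leads into $F$ only if its likelihood vector lies on one of finitely many rays. This excludes a nowhere dense set of experiments. Keep the stopping rule fixed as a function of the signals, and perturb the finitely many experiments in order of time so as to avoid these sets. The induced outcome is continuous in the experiments, so it changes arbitrarily little.

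Only finitely many beliefs occur. Hence there is a smooth function from $\Delta(\Omega)$ to $(0,1)$ that equals $1-\lambda$ on $F$ and equals $\lambda$ at all other beliefs that occur. A receiver who takes his weight from this function behaves exactly like the auxiliary one under the perturbed strategy. Density of strict outcomes completes the proof.

\medskip

\noindent(iv) Fix $\omega$ and write $p_0=\mu_0(\omega)$. Let $\mathcal P$ be the set of finite-support distributions $P$ on $(0,1]$ with $\sum_pP(p)p_0/p\le1$. For $P\in\mathcal P$, set $Q(p)=P(p)p_0/p$ for $p>0$, and put the remaining mass of $Q$ at $0$. This is a bijection from $\mathcal P$ onto the finite-support distributions on $[0,1]$ with mean $p_0$. Since $g_\omega(0)=0$, we have $\sum_pQ(p)g_\omega(p)=p_0\sum_pP(p)\bar v_\omega(p)$. Therefore
\begin{equation}\label{eqn-cav}
p_0\sup_{P\in\mathcal P}\sum_pP(p)\bar v_\omega(p)=\cav g_\omega(p_0).
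\end{equation}

With predictable weights, the distribution of $\nu_T(\omega)$ in state $\omega$ belongs to $\mathcal P$, and the payoff of S in that state is at most $\bar v_\omega(\nu_T(\omega))$. Summing (\ref{eqn-cav}) over states shows that the value is at most $V^*$.

Conversely, take $P\in\mathcal P$. For each $p$ in its support, choose an action $a_p$ and a belief $\nu_p$ that attain the maximum in (\ref{eqn-vbar}). Let $\pi_\omega$ give probability $P(p)$ to $\nu_p$. It satisfies (\ref{eqn-plausible}). In a continuous environment its payoff is $\sum_pP(p)\bar v_\omega(p)$.

In a finite environment we modify $\pi_\omega$ as follows. By ($*$) there is a belief $\rho$ with $\rho(\omega)>p_0$ at which R's optimum is unique. Move a fraction $\epsilon$ of the probability to $\rho$, which makes (\ref{eqn-plausible}) strict. Then use ($*$) to replace each $\nu_p$ by a belief at which $a_p$ is the unique optimum, close enough to preserve the inequality. The payoff is now within $O(\epsilon)$ of $\sum_pP(p)\bar v_\omega(p)$.

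In both cases we obtain conservatively plausible outcomes with payoffs arbitrarily close to $V^*$, supported on beliefs at which the bounded function $v(\omega,\hat a(\cdot))$ is continuous. Along the approximating sequences from (ii) and (iii), the payoffs therefore converge. \hfill\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{coro-classic}}

\smallskip

The beliefs with $\nu(\omega)\ge p$ form the set $p\delta_\omega+(1-p)\Delta(\Omega)$.

(i) The environment is finite. If $y(\omega)\ge0$, then $a$ is optimal at $\delta_\omega$ and $\bar v_\omega\equiv1$. If $y(\omega)<0$, the largest expectation of $y$ on the above set is $py(\omega)+(1-p)\bar y$. So $\bar v_\omega(p)$ equals $1$ for $p\le m:=\bar y/(\bar y+|y(\omega)|)$ and $0$ otherwise. Writing $p_0=\mu_0(\omega)$, the number $q_\omega-1$ has the sign of $m-p_0$. If $p_0\le m$ then $\cav g_\omega(p_0)=p_0$. If $p_0>m$ then $\cav g_\omega(p_0)=m(1-p_0)/(1-m)=p_0q_\omega$. Both claims now follow from (\ref{eqn-V0}) and (\ref{eqn-Vstar}).

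(ii) and (iii) Both environments are continuous. In the linear case, $\bar v_\omega(p)=\bar b-p(\bar b-\beta\cdot\omega)$. In the Crawford--Sobel case, the means of beliefs in the above set form an interval that contains $\omega$ and has upper end $\omega+(1-p)(\bar\omega-\omega)$. Hence
$$\bar v_\omega(p)=-\big[(b-(1-p)(\bar\omega-\omega))^+\big]^2.$$
In each case $g_\omega$ is concave. For the second, this is because a product of non-negative, non-decreasing, convex functions is convex. So $V^0=V^*$. Finally, $V_\lambda\le V^*$ for every $\lambda$, and $V_\lambda\to V^0$. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-signal}}

\smallskip

\noindent(i) Outcomes supported on finitely many interior beliefs are dense. As before, the first signal can reveal the state and draw a target, and it leaves R with an interior belief. It is therefore enough to prove the following claim. In state $\omega$, starting from any interior belief, S can bring R to any interior target with probability arbitrarily close to one.

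Fix $\omega$, and describe R's belief by the odds $o_j=\nu(j)/\nu(\omega)$ for $j\ne\omega$. Let $\underline\lambda>0$ be the minimum of the weight function. A signal $x$ with weight $\lambda=\lambda(\ell_x)$ multiplies $o_j$ by
\begin{equation}\label{eqn-odds}
R_j(\nu,x)=\frac{(1-\lambda)Z+\lambda\sigma(x|j)}{(1-\lambda)Z+\lambda\sigma(x|\omega)},\qquad Z=\sum_{\omega'}\nu(\omega')\sigma(x|\omega')\le1.
\end{equation}

\medskip

\noindent\underline{Step 1}: S can lower the odds to any smaller positive values, surely and in finitely many periods.

Use a signal that has probability $s\in[0,1]$ in state $j$ and probability $1$ in every other state. It occurs surely in state $\omega$, and it changes only $o_j$. The factor (\ref{eqn-odds}) is continuous in $s$. It equals $1$ at $s=1$ and is at most $1-\underline\lambda$ at $s=0$. By the intermediate value theorem, finitely many such signals lower $o_j$ to any given positive level. Treat the coordinates in turn.

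\medskip

\noindent\underline{Step 2}: For any $b,M>0$ there is $k$ such that, if $\min_jo_j\ge b$, then S can reach $\min_jo_j\ge M$ within $k$ periods with probability at least $2^{-k}$.

Use a signal that has probability $1/2$ in state $\omega$ and probability $1$ in every other state. By (\ref{eqn-odds}) it multiplies every $o_j$ by at least $1+\underline\lambda/2$. Choose $k$ with $b(1+\underline\lambda/2)^k\ge M$ and run the experiment $k$ times.

\medskip

\noindent\underline{Step 3}: There is $b>0$ such that, from any interior belief, S can reach $\min_jo_j\ge b$ in finite time with probability one.

Let $\sigma$ satisfy (\ref{eqn-unstable}) for $\omega$. Its probabilities are positive, so $R_j(\nu,x)$ is positive and continuous in $\nu$ on all of $\Delta(\Omega)$. Condition (\ref{eqn-unstable}) says that $\EE_\omega\log R_j(\delta_\omega,x)>0$. Differentiating at $\gamma=0$, we find $\gamma>0$ with $\EE_\omega[R_j(\delta_\omega,x)^{-\gamma}]<1$ for all $j$. By continuity there are $\theta<1$ and $\hat o>0$ such that
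$$\EE_\omega\left[R_j(\nu,x)^{-\gamma}\right]\le\theta\qquad\text{for all }j,\text{ whenever }\max_jo_j\le\hat o.$$

Define a \emph{round} as follows: S lowers each $o_j$ to $\min\{o_j,\hat o\}$ by Step 1, and then runs $\sigma$ once. Let $L=\sum_jo_j^{-\gamma}$ at the start of a round, and let $L'$ be its value at the end. Lowering the odds adds at most $n\hat o^{-\gamma}$ to $L$. So, conditional on the history,
$$\EE_\omega[L']\le\theta\,(L+n\hat o^{-\gamma}).$$
Put $\bar L=(1+n\hat o^{-\gamma})/(1-\theta)$. Whenever $L>\bar L$, this gives $\EE_\omega[L']\le L-1$. Since $L\ge0$, the expected number of rounds until $L\le\bar L$ is at most the initial value of $L$. At that point $\min_jo_j\ge b:=\bar L^{-1/\gamma}$.

\medskip

Now let $M$ be the largest of the target's odds. S alternates Steps 3 and 2 until $\min_jo_j\ge M$. R's belief is always interior, so Step 3 is available after every failure. Each attempt succeeds with conditional probability at least $2^{-k}$. Hence she succeeds in finite time with probability one, and Step 1 then takes R exactly to the target. Stopping this procedure at a large fixed date gives a strategy that reaches the target with probability as close to one as we wish. This proves the claim.

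In a regular environment there are interior targets at which the payoff in state $\omega$ is arbitrarily close to $\bar v_\omega(0)$, by continuity or by ($*$). So the value is the first-best payoff.

\medskip

\noindent(ii) For a fixed experiment, the left side of (\ref{eqn-unstable}) is continuous in the weight function. Instability requires finitely many such strict inequalities, so it is an open property.

For density, let $e$ be the uniform vector in $\Delta(\Omega)$. Lipschitz weight functions are dense. So it suffices to show that if $\lambda^0$ is Lipschitz, then
$$\lambda(\ell)=\lambda^0(\ell)+\kappa\sqrt{\|\ell-e\|}$$
is unstable for every $\kappa>0$ small enough that it is a weight function. Given $\omega$, let signal $x$ have probability $1/3$ in state $\omega$ and $1/3+\delta$ in every other state, and let $x'$ be the other signal. The left side of (\ref{eqn-unstable}) is
$$\tfrac13\log\big(1+3\delta\lambda(\ell_x)\big)+\tfrac23\log\big(1-\tfrac32\delta\lambda(\ell_{x'})\big)=\delta\big(\lambda(\ell_x)-\lambda(\ell_{x'})\big)+O(\delta^2).$$
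The likelihood ratios of the other states to $\omega$ are $1+3\delta$ for $x$ and $1-\frac32\delta$ for $x'$. Hence, for a constant $K>0$,
$$\|\ell_x-e\|=3K\delta+O(\delta^2),\qquad\|\ell_{x'}-e\|=\tfrac32K\delta+O(\delta^2).$$
The left side of (\ref{eqn-unstable}) thus equals $\kappa\sqrt K\,(\sqrt3-\sqrt{3/2})\,\delta^{3/2}+O(\delta^2)$, which is positive for small $\delta>0$.

\medskip

\noindent(iii) For an experiment $\sigma$ with positive probabilities, let $W(i)=\sum_x\sigma(x|i)w(\ell_x)$ be the expected value of $w$ in state $i$. With the weight function $\epsilon w$, the left side of (\ref{eqn-unstable}) is
$$\epsilon\big(W(\omega')-W(\omega)\big)+O(\epsilon^2).$$
It therefore suffices to find, for each $\omega$, an experiment for which $\omega$ is the unique minimizer of $W$.

Since $w$ is continuous and not constant, there is an interior $\ell$ with $w(\ell)\ne w(e)$. Consider the binary experiment $\sigma$ with $\sigma(x|i)=t\ell(i)$. Let $\ell'$ be the normalized likelihood vector of its other signal, so that $\ell'\to e$ as $t\to0$. Then
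$$W(i)=w(\ell')+t\ell(i)\big(w(\ell)-w(\ell')\big).$$
For small $t>0$ this is not constant in $i$, because $\ell\ne e$. Let $i^*$ be a minimizer.

Given $\omega$, form a new experiment. Draw a permutation $\phi$ of $\Omega$ uniformly among those with $\phi(\omega)=i^*$. In state $i$, draw $x$ from $\sigma(\cdot|\phi(i))$, and announce $(\phi,x)$. Since $w$ is symmetric, its expected value in state $\omega$ is now $W(i^*)$. In every other state it is the average of $W(i)$ over $i\ne i^*$, which is strictly larger. \hfill\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{coro-welfare}}

\smallskip

(If) Lemma \ref{lemma-bound} with $\lambda=1$ and Jensen's inequality give $\EE_\omega\log\nu_T(\omega)\ge\log\mu_0(\omega)$ in every state.

(Only if) Take a state $\omega$ and interior beliefs $\mu_0,\rho^*$ with $\rho^*(\omega)>\mu_0(\omega)$. Let S reveal the state and stop unless it is $\omega$. In state $\omega$ she follows Lemma \ref{lemma-line} toward $\rho^*$. For small $\lambda$ all beliefs stay in a fixed compact subset of $\Delta^o(\Omega)$, on which R's payoffs are bounded and continuous. As $\lambda\to0$, his gain relative to no information therefore tends to $\mu_0(\omega)\,(s_\omega(\rho^*)-s_\omega(\mu_0))$. Safety implies that $s_\omega(\rho^*)\ge s_\omega(\mu_0)$.

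By continuity the same inequality holds when $\rho^*(\omega)=\mu_0(\omega)$. Hence $s_\omega(\nu)=f_\omega(\nu(\omega))$ for a non-decreasing differentiable function $f_\omega$.

Since $\hat a(\nu)$ is optimal at $\nu$, the map $\rho\mapsto\sum_\omega\nu(\omega)f_\omega(\rho(\omega))$ is maximized at $\rho=\nu$. The first-order condition says that $\nu(\omega)f_\omega'(\nu(\omega))$ is the same for all $\omega$. Because $n\ge3$, it follows that $pf'_\omega(p)=qf'_{\omega'}(q)$ whenever $\omega\ne\omega'$, $p,q>0$ and $p+q<1$. Taking $q$ small shows that $pf'_\omega(p)$ is a constant $c$, independent of $p$ and $\omega$. It is non-negative because $f_\omega$ is non-decreasing. Integrating gives the result. \hfill\qed

\end{document}
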